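\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\kn}[1]{\lVert #1\rVert_{(k)}}
\newcommand{\pp}[1]{P_\perp^{#1}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Outlier Robust PCA with a $1/\sqrt{r}$ Fraction of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In outlier robust PCA, a rank-$r$ matrix is observed with additive noise after an adversary has replaced an $\alpha$ fraction of its columns, and the task is to return an $r$-dimensional subspace that fits it. Stable recovery with constant $\alpha$ is possible, by exhaustive search, exactly when the inliers are well spread. Yet known polynomial-time methods stop at $\alpha\approx 1/r$, unless the inliers are random or come with a sum-of-squares certificate.

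We show that the limit of efficient methods is $1/\sqrt r$. For every well spread set of inliers, our algorithm tolerates $\alpha=\Omega(1/\sqrt r)$, with arbitrary noise and arbitrary condition number. More generally, it tolerates the geometric mean of the number of outliers allowed by incoherence and the number allowed by information theory. Under the planted sparse vector conjecture, this law is optimal for polynomial-time algorithms up to subpolynomial factors. Larger fractions can be handled in time $n^{O(\alpha^2r)}$, and this exponent matches a low-degree lower bound.
\end{abstract}

\section{Introduction}
Principal component analysis (PCA) summarizes a data set by the top singular vectors of its matrix, and one corrupted point can dictate one of these vectors. The first question about a robust substitute is therefore how many corrupted points it survives.

In outlier robust PCA (\textbf{OR-PCA}) we observe $M=L+N+C\in\R^{d\times n}$. Here $L$ has rank $r$, $N$ is noise, and $C$ has at most $m=\alpha n$ nonzero columns, chosen with full knowledge of $L$ and $N$. We must return an $r$-dimensional subspace $U$ for which $(I-UU^\top)L$ is small.

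Outlier Pursuit \cite{XCS} and the thresholding algorithm TORP of Cherapanamjeri, Jain and Netrapalli \cite{CJN} tolerate $\alpha$ of order $1/(\mu^2r)$ when $L$ is $\mu$-incoherent. As noted in \cite{CJN}, this is tight over the class of incoherent matrices. But the matrices that show tightness are degenerate: each principal direction is carried by its own group of $n/r$ columns. When every direction is carried by a constant fraction of the columns, exhaustive search tolerates a constant $\alpha$ at any rank. Maunu and Lerman \cite{ML} drew attention to this gap, observed that the tractable methods all stop near $1/r$, and suggested that $1/r$ is a computational threshold. We show that on inputs for which the problem is stable under noise, the threshold is $1/\sqrt r$.

Our approach rests on one test. Call a representation of a column \emph{flat} if all its coefficients are small:
\[
M_i=\sum_j y_jM_j,\qquad \max_j|y_j|<1/m .
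\]
We keep a set of columns in which every column has a flat representation by the kept columns.

\medskip\noindent\emph{Technical Challenges}: There are three obstacles.
\begin{itemize}
\item \emph{Outliers vouch for one another.} TORP discards columns with a large residual or a large leverage score. Suppose the outliers are $m$ copies of a long vector orthogonal to the inliers. Their residual is $0$ and their leverage is $1/m$, so once $m>n/r$ they look better than an average column on both counts. Flatness exposes them, because $m$ coefficients below $1/m$ cannot add up to $1$.
\item \emph{The inliers are not random.} The leverage of a column is the least squared $\ell_2$ norm of a representation, about $r/n$. For Gaussian data the least squares coefficients are already nearly flat, but in general they need not be. We use a different representation, with entries of order $\sqrt r/n$, whose existence follows from spread alone.
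\item \emph{Noise destroys exact representations.} Individual inliers may then fail any fixed test, and outliers may be represented with the help of the inliers' noise. We fit all representations jointly and use the dual solution to decide which columns to discard.
\end{itemize}

\noindent\emph{Contributions}: Let $s$ be the number of columns that can be deleted from $L$ without shrinking any direction by more than a constant factor, and let $\tau=\mu^2r/n$. Up to constants, exhaustive search tolerates $s$ outliers and TORP tolerates $1/\tau$. \emph{Our main result is that polynomial time suffices for $\sqrt{s/\tau}$ outliers and, under a standard conjecture, for no polynomially larger number.} Without any incoherence assumption we tolerate order $s/\sqrt r$ outliers. The results are as follows.
\begin{enumerate}
\item \emph{Noiseless setting}: One linear program, given only $m$, recovers the subspace exactly (Theorem~\ref{thm:exact}).
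\item \emph{Arbitrary noise}: With the same number of outliers, the Frobenius error is $O(\norm N_F+r^{1/4}\norm N_2)$, against $O(\sqrt r\norm N_F)$ for TORP. If the singular values of $L$ exceed this error bound by a constant factor, the second term can be removed. The same holds in operator norm (Theorem~\ref{thm:noise}). A subsampled version reads only $O(r\log r)$ columns when $s=\Omega(n)$ and $\mu=O(1)$ (Corollary~\ref{cor:sample}).
\item \emph{More outliers}: Time $n^{O(t)}$ buys a further factor of $\sqrt t$ (Theorem~\ref{thm:time}). Gaining a polynomial factor in polynomial time would refute the planted sparse vector conjecture (Theorem~\ref{thm:hard}).
\end{enumerate}
Table~\ref{tab} compares these bounds with earlier ones.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
 & Outlier fraction & Error $\norm{(I-UU^\top)L}_F$ & Time\\ \hline
Outlier Pursuit \cite{XCS} & $1/r$ & $\sqrt n\norm N_F$ & polynomial\\
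TORP \cite{CJN} & $1/r$ & $\sqrt r\norm N_F$ & $\widetilde O(ndr)$\\
Theorem~\ref{thm:noise} & $1/\sqrt r$ & $\norm N_F+r^{1/4}\norm N_2$ & polynomial\\
Corollary~\ref{cor:sample} & $1/\sqrt r$ & $r^{1/4}\norm N_F$ & $d\cdot\mathrm{poly}(r)$\\
Exhaustive search & $1$ & $\norm N_F$ & exponential\\ \hline
\end{tabular}
\caption{Guarantees for output of dimension exactly $r$, up to constant factors, when $\mu=O(1)$ and $L$ is $(\Omega(n),\Omega(1))$-spread. Theorem~\ref{thm:noise} does not need the bound on $\mu$.}
\label{tab}
\end{table}

\noindent\textbf{Paper Outline}: Section~\ref{sec:form} states our assumption and Section~\ref{sec:results} our results. Sections~\ref{sec:exact}--\ref{sec:time} give the algorithms. Section~\ref{sec:proofs} proves the two main upper bounds from four lemmas, and Section~\ref{sec:conc} lists open problems. The appendices contain all remaining proofs.

\subsection{Related Works}
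Earlier work falls into three groups.

a) \emph{Deterministic inliers.} Like \cite{XCS,CJN}, the convex relaxation of \cite{LMTZ} and the gradient and RANSAC methods of \cite{ML} tolerate about a $1/r$ fraction of adversarial outliers, up to logarithmic factors. Hardt and Moitra \cite{HM} allow more outliers but require them to be in general position. Other methods return a larger subspace \cite{BK,SCV}. In particular, Steinhardt, Charikar and Valiant \cite{SCV} tolerate a constant fraction under a resilience condition close to our assumption, with output of rank $15r$. A larger subspace can contain the directions planted by the adversary, whereas a subspace of dimension $r$ has to exclude them.

b) \emph{Random or certifiable inliers.} Sum-of-squares methods tolerate a constant fraction when the inliers have certifiable moments or anticoncentration \cite{KSS,BaKo}. For Gaussian data, \cite{DHPT} estimates the covariance with $\alpha$ nearly $\sqrt n/r$. Noiseless OR-PCA with $d=r+1$ and Gaussian inliers is the planted sparse vector problem. There, $\ell_1/\ell_\infty$ linear programs reach $1/\sqrt r$ \cite{SWW,DH}, and $\sqrt n/r$ is the conjectured limit \cite{MW}. Subexponential algorithms for random instances appear in \cite{DKWB,GHR}. So the exponent $1/2$ is familiar from random models. Our contribution is that it holds for all spread inliers, in any codimension and with arbitrary noise.

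c) \emph{Tools.} Spread subspaces were defined in \cite{GLR}. Flat representations are the Kashin representations of Lyubarskii and Vershynin \cite{LV}, and Lemma~\ref{lem:flat} is a form of their existence theorem. Juditsky and Nemirovski \cite{JN} found a similar square root loss in verifiable conditions for compressed sensing. Projecting columns onto a convex set built from the data appears, with an ellipsoid, in the Gaussian noise algorithm of \cite{CJN}. Our deletion rule is a version of the filter of \cite{DKK}, driven by a saddle point as in \cite{SCV}. Theorem~\ref{thm:time} uses Maurey's sampling argument \cite{Pis}.

\subsection{Notations}
$A_i$ is the $i$th column of $A$. For $S\subseteq[n]$, $A_S$ is $A$ with the columns outside $S$ set to zero, and $x_S$ is defined likewise for vectors. We write $S^c=[n]\setminus S$. The Euclidean norm is $\norm x$, the operator and Frobenius norms are $\norm A_2$ and $\norm A_F$, and $\sigma_j(A)$ is the $j$th largest singular value. To treat both matrix norms at once we use
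\begin{equation}\label{eq:kyfan}
\kn A^2=\sum_{j\le k}\sigma_j(A)^2=\max_{\Gamma\in\mathcal G_k}\sum_iA_i^\top\Gamma A_i,\qquad \mathcal G_k=\{0\preceq\Gamma\preceq I,\ \tr\Gamma\le k\}.
\end{equation}
Thus $\norm A_{(1)}=\norm A_2$, and $\norm A_{(r)}=\norm A_F$ when $A$ has rank at most $r$. We identify a subspace with an orthonormal basis $U$ and put $\pp U=I-UU^\top$.

Running times treat SVDs and semidefinite programs of polynomial size as solvable exactly in polynomial time.

\section{Problem Formulation}\label{sec:form}
We are given $M=L+N+C$, where $L$ has rank at most $r$ and $U^*=\col(L)$. The set $B$ of nonzero columns of $C$ has size at most $m$. The \emph{leverage} of column $i$ is $\tau_i=\max x_i^2$, over unit vectors $x$ in the row space of $L$. Leverages sum to at most $r$, and $L$ is $\mu$-incoherent if all of them are at most $\mu^2r/n$.

For $0<\kappa\le1$, we call $L$ \emph{$(s,\kappa)$-spread} if $\norm{x_{S^c}}\ge\kappa\norm x$ for every $x$ in its row space and every $S$ with $|S|\le s$. This property does not involve the singular values of $L$. It is what stable recovery requires, regardless of running time.

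\begin{proposition}\label{prop:it}
(a) If $L$ is $(2m,\kappa)$-spread, exhaustive search finds $U$ with $\kn{\pp UL}\le2\kn N/\kappa$.

(b) If $L$ has rank $r<d$ and is not $(m,\kappa)$-spread, then every estimator has $\norm{\pp UL'}_2>\norm{N'}_F/(\sqrt2\kappa)$ on some instance $L'+N'+C'$ with $m$ outliers in which $L'$ has the same row space as $L$.
\end{proposition}

\begin{assumption}\label{as}
$L$ is $(s,\kappa)$-spread, and the set $H=\{i:\tau_i>\tau\}$ has size at most $s/12$.
\end{assumption}
The second condition only serves to define $\tau$. It always holds with $\tau=12r/s$, and for $\mu$-incoherent $L$ it also holds with $\tau=\mu^2r/n$.

\section{Our Results}\label{sec:results}
Both polynomial-time algorithms work when
\begin{equation}\label{eq:m}
m\le\min\Big\{\frac s{12},\ \frac\kappa3\sqrt{\frac s\tau}\Big\}.
\end{equation}
Taking $\tau=12r/s$ shows that $m\le\kappa s/(12\sqrt r)$ suffices for \emph{every} $(s,\kappa)$-spread matrix.

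\subsection{Noiseless Setting}
\begin{theorem}\label{thm:exact}
Let $N=0$ and $m\ge1$. Suppose that $L$, after some rescaling of its columns by positive numbers, satisfies Assumption~\ref{as} and \eqref{eq:m}. Then Algorithm~\ref{alg:lp}, given only $M$ and $m$, returns $U^*$.
\end{theorem}
\noindent\textbf{Remarks}:
\begin{itemize}
\item If $s=\Omega(n)$ and $\kappa=\Omega(1)$, the tolerated fraction is $\Omega(1/\sqrt r)$.
\item Every $\mu$-incoherent matrix is $(n/(2\mu^2r),1/\sqrt2)$-spread. So \eqref{eq:m} always allows $\alpha=1/(24\mu^2r)$, which covers the range treated in \cite{CJN}.
\end{itemize}

\subsection{Arbitrary Noise}
\begin{theorem}\label{thm:noise}
Suppose Assumption~\ref{as} and \eqref{eq:m} hold. Let $1\le k\le r$, and let $0<\lambda\le\nu$ satisfy $\norm N_2\le\lambda$ and $\kn N\le\nu$. Then Algorithm~\ref{alg:noise} with $\rho=\sqrt\tau/\kappa$ returns, in polynomial time, an $r$-dimensional subspace $U$ with
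\[
\kn{\pp UL}\le\Delta:=\frac4\kappa\Big(\nu+\frac{\sqrt{m\tau}}\kappa\,\lambda\Big).
\]
If also $\sigma_r(L)\ge2\Delta$, its refined output $\widetilde U$ satisfies $\kn{\pp{\widetilde U}L}\le7\nu/\kappa$.
\end{theorem}
\noindent\textbf{Remarks}: Let $\kappa$ be a constant. We may assume $\tau\le12r/s$, and then \eqref{eq:m} gives $m\tau=O(\sqrt r)$.
\begin{itemize}
\item With $k=r$ the Frobenius error is $O(\norm N_{(r)}+r^{1/4}\norm N_2)$. This is never worse than $O(\sqrt r\norm N_2)$, the usual bound for PCA without outliers. It matches Proposition~\ref{prop:it}(a) whenever $N$ has $\sqrt r$ singular values comparable to its largest, as Gaussian noise does.
\item With $k=1$ the operator norm error is $O(\sqrt{1+m\tau}\,\norm N_2)$. It is $O(\norm N_2)$ in the range of \cite{CJN}. After refinement it is $O(\norm N_2)$ throughout \eqref{eq:m}, provided $\sigma_r(L)$ is a large enough multiple of $r^{1/4}\norm N_2$.
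\end{itemize}

For large $n$ the method can be made faster than PCA itself.
\begin{corollary}\label{cor:sample}
There is an absolute constant $c>0$ with the following property. Let $L$ be $\mu$-incoherent and $(s,\kappa)$-spread. Let $\tau=\mu^2r/n$, $m\le c\min\{s,\kappa\sqrt{s/\tau}\}$ and $\norm N_F\le\nu$ with $\nu>0$. Then with probability $0.9$ one can find an $r$-dimensional $U$ with
\[
\norm{\pp UL}_F=O\big(\kappa^{-1}(1+\sqrt{m\tau}/\kappa)\,\nu\big)
\]
from $n'=O(\mu^2r\log(2r)+nr/(\kappa^2s))$ random columns, in time $O(dn'^2)+\mathrm{poly}(n')$.
\end{corollary}

\subsection{More Outliers}
\begin{theorem}\label{thm:time}
Suppose Assumption~\ref{as} holds, $t\ge1$ is an integer, $\norm N_2\le\lambda$ with $\lambda>0$, and
\[
m\le\kappa^2\min\Big\{\frac s{480},\ \frac1{18}\sqrt{\frac{ts}\tau}\Big\}.
\]
Then Algorithm~\ref{alg:time} with $\rho=\sqrt\tau/\kappa$ runs in time $(2n)^t\,\mathrm{poly}(n,d,t)$ and returns an $r$-dimensional $U$ with
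\[
\norm{\pp UL}_2\le\frac{33\lambda}{\kappa^2}\sqrt{1+\frac{m\tau}{\kappa^2t}} .
\]
\end{theorem}

The converse uses the following distribution $\mathbb P_{q,\alpha}$. Draw a uniform unit vector $u\in\R^{q+1}$, and output $100q$ independent samples $x_i=z_iu+(I-uu^\top)g_i$. Here $g_i\sim\mathcal N(0,I)$, and $z_i$ is $0$ with probability $1-\alpha$ and $\mathcal N(0,1/\alpha)$ otherwise.

\begin{hypothesis}[Planted sparse vector]\label{hyp}
For every fixed $\epsilon\in(0,1/2)$ and $\alpha=q^{-1/2+\epsilon}$, no randomized polynomial-time algorithm recovers $\pm u$ from $\mathbb P_{q,\alpha}$ with probability $1-o(1)$.
\end{hypothesis}
This follows from the conjecture of Mao and Wein \cite{MW}, which predicts hardness even with $q^{1+\epsilon}$ samples.

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp}. Fix $\epsilon\in(0,1)$, and let $b,\ell$ be positive integers, computable from $q$ in polynomial time and polynomially bounded. Put
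\[
r=qb,\qquad d=r+1,\qquad n=100r\ell,\qquad s=q\ell,\qquad\tau=1/\ell .
\]
Consider noiseless instances in which $L$ is $(s,1/3)$-spread, all leverages are at most $\tau$, and $m\le(s\tau)^\epsilon\sqrt{s/\tau}$. No polynomial-time algorithm returns $U^*$ with probability $2/3$ on every such instance.
\end{theorem}

The next statement is unconditional. It repeats the low-degree calculation of \cite{MW,DKWB} in the form we need. Let $\mathbb Q$ be the law of $100q$ independent standard Gaussian vectors in $\R^{q+1}$.
\begin{proposition}\label{prop:ld}
If $D=o(\alpha^2q)$, every polynomial $f$ of degree at most $D$ with $\E_{\mathbb Q}f=0$ and $\E_{\mathbb Q}f^2=1$ has $\E_{\mathbb P_{q,\alpha}}f=o(1)$.
\end{proposition}
\noindent\textbf{Remarks}:
\begin{itemize}
\item With $b=1$, Theorem~\ref{thm:hard} rules out $\alpha=r^{-1/2+\epsilon}$ for $10$-incoherent, $(n/100,1/3)$-spread matrices, even when $n$ is an arbitrary polynomial in $r$. Varying $b$ and $\ell$ shows that $\sqrt{s/\tau}$ has the right exponent at all polynomial scalings of $r$, $s$ and $\tau$.
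\item For $s=\Omega(n)$ and $\kappa=\Omega(1)$, Theorem~\ref{thm:time} needs $t=O(1+\alpha^2r)$, for every $\alpha$ up to a small constant. Recovering $u$ distinguishes $\mathbb P_{q,\alpha}$ from $\mathbb Q$, so Proposition~\ref{prop:ld} matches this exponent. Low-degree bounds are only evidence of hardness. For a different subspace problem where they mislead, see \cite{JV}.
\end{itemize}

\section{Outlier Robust PCA: Noiseless Setting}\label{sec:exact}
Algorithm~\ref{alg:lp} looks for weights $w_i\ge0$ such that each weighted column $w_iM_i$ has a flat representation by the weighted columns. Such weight vectors form a convex cone, so one of them has a support containing all the others. The linear program finds this support.

\begin{algorithm}[h]
\caption{Flat representation program}\label{alg:lp}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $M$, outlier bound $m$
\STATE Maximize $\sum_i\min(w_i,1)$ over $w\in\R^n_{\ge0}$ and $Y\in\R^{n\times n}$, subject to
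\[
w_iM_i=\sum_jY_{ji}M_j\quad\text{and}\quad|Y_{ji}|\le\frac{w_j}{m+1}\qquad\text{for all }i,j
\]
\STATE \textbf{Return}: the span of $\{M_i:w_i>0\}$
\end{algorithmic}
\end{algorithm}

\emph{Time Complexity}: This is one linear program with $O(n^2)$ variables.

\emph{Parameters}: The algorithm does not use $r$, $s$, $\kappa$ or $\tau$. The set of columns it selects is unchanged by invertible linear maps and by rescaling columns.

\section{Outlier Robust PCA: General Noise}\label{sec:noise}
With noise, the algorithm maintains a set $K$ of kept columns. The flat coefficient vectors on $K$, and the points they represent up to a small error, are
\begin{align*}
\F_K&=\{y\in\R^n:\ y=y_K,\ \norm y\le1,\ \norm y_\infty\le\sqrt{2/s}\},\\
Z_K&=\{\rho(My+\lambda v):\ y\in\F_K,\ v\in\R^d,\ \norm v\le1\}.
\end{align*}
We will see that $Z_K$ contains $L_i$ for every $i\notin H$. The algorithm asks whether all kept columns can be moved into $Z_K$ by a perturbation about as large as the noise. By \eqref{eq:kyfan} and the minimax theorem (Fact~\ref{f:minimax}),
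\begin{equation}\label{eq:saddle}
\min_{\widehat M}\kn{M_K-\widehat M}^2=\max_{\Gamma\in\mathcal G_k}\sum_{i\in K}f_i(\Gamma),\qquad f_i(\Gamma)=\min_{z\in Z_K}(M_i-z)^\top\Gamma(M_i-z).
\end{equation}
On the left, $\widehat M_i\in Z_K$ for $i\in K$ and $\widehat M_i=0$ otherwise. If the value is large, the scores $f_i(\Gamma)$ tell us which columns to penalize. Each column has a penalty $\pi_i$, initially zero, which is updated as follows.
\begin{quote}
$\textsc{Charge}(f)$: add $f_i/\max_{j\in K}f_j$ to $\pi_i$ for each $i\in K$, then delete from $K$ every $i$ with $\pi_i\ge1$.
\end{quote}

\begin{algorithm}[h]
\caption{Flat representation thresholding}\label{alg:noise}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $M$, $r$, $k$, $s$, $\rho$, $\lambda$, $\nu$
\STATE $K\leftarrow[n]$, $\pi\leftarrow0$
\WHILE{the value of \eqref{eq:saddle} exceeds $2\nu^2$}
\STATE $\textsc{Charge}(f(\Gamma))$ for a maximizer $\Gamma$
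\ENDWHILE
\STATE $U\leftarrow$ top $r$ left singular vectors of $M_K$; $U_\perp\leftarrow$ an orthonormal basis of their complement
\STATE Minimize $\kn E+\sqrt{2/s}\sum_i\norm{S_i}$ over $(A,E,S)$, subject to $(U_\perp^\top-AU^\top)M_K=E+S$
\STATE \textbf{Return}: $U$, and the refined subspace $\widetilde U=\col(U+U_\perp A)$
\end{algorithmic}
\end{algorithm}

Line 7 is a robust regression of the coordinates outside $U$ on the coordinates inside $U$.

\emph{Time Complexity}: Each call to \textsc{Charge} deletes a column, so the algorithm solves $O(n)$ semidefinite programs.

\emph{Parameters}: If $\lambda$ and $\nu$ are unknown, try powers of two for both. Discard the runs that delete more than $s/2$ columns, and keep the run with the least $\kn{\pp UM_K}$. By Lemma~\ref{lem:valid} below, this at most doubles the bound $\Delta$.

\section{Outlier Robust PCA: More Outliers}\label{sec:time}
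Beyond the range \eqref{eq:m}, every outlier may pass the test individually. Algorithm~\ref{alg:time} therefore also tests signed sums of $t$ columns. It uses the norm
\[
\varphi_K(u)=\max_{y\in\F_K}u^\top My+\lambda\norm u .
\]
If $\norm{M_K^\top u}$ is much larger than $\varphi_K(u)$, then the outliers carry most of the variance in direction $u$.

\begin{algorithm}[h]
\caption{Thresholding with $t$-tuples}\label{alg:time}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $M$, $r$, $s$, $\kappa$, $\rho$, $\lambda$, $t$
\STATE $K\leftarrow[n]$, $\pi\leftarrow0$
\STATE Run lines 3--5 of Algorithm~\ref{alg:noise} with $k=1$ and $\nu=\lambda$; let $\widehat M$ minimize \eqref{eq:saddle}
\STATE For each $z=\pm\widehat M_{i_1}\pm\dots\pm\widehat M_{i_t}$ (repeats allowed), find $u_z$ maximizing $u^\top z$ subject to $\varphi_K(u)\le1$
\STATE If some $\norm{M_K^\top u_z}>3/\kappa$, call $\textsc{Charge}$ with $f_i=(M_i^\top u_z)^2$ and go to line 3
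\STATE \textbf{Return}: top $r$ left singular vectors of $M_K$
\end{algorithmic}
\end{algorithm}

\emph{Time Complexity}: There are at most $n+1$ rounds, and line 4 solves at most $(2n)^t$ convex programs in each.

\section{Proof Overview}\label{sec:proofs}
Throughout, $\rho=\sqrt\tau/\kappa$. Condition \eqref{eq:m} implies
\begin{equation}\label{eq:half}
m\rho\sqrt{2/s}\le\sqrt2/3<1/2 .
\end{equation}
The four lemmas of this section are proved in Appendix~\ref{app:lemmas}.

\subsection{Noiseless Setting: Theorem~\ref{thm:exact}}
Inliers have flat representations, even after many columns have been deleted.
\begin{lemma}\label{lem:flat}
Let $L$ be $(s,\kappa)$-spread and $|G^c|\le s/2$. Then:
\begin{enumerate}
\item[(a)] $\max_{y\in\F_G}u^\top Ly\ge\kappa\norm{L^\top u}$ for every $u$;
\item[(b)] if $\tau_i\le\tau$, then $L_i=\rho Ly$ for some $y\in\F_G$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
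The feasible pairs $(w,Y)$ are closed under sums and positive multiples. So the support $K$ of an optimal $w$ is the union of the supports of all feasible $w$.

\emph{Step 1: every column in $K$ lies in $U^*$.} Take $u\perp U^*$ and put $\xi=\max_iw_i|u^\top M_i|$. Since $u^\top M_j=0$ for $j\notin B$, every $i$ satisfies
\[
w_i|u^\top M_i|\le\sum_{j\in B}\frac{w_j|u^\top M_j|}{m+1}\le\frac m{m+1}\,\xi .
\]
Hence $\xi=0$.

\emph{Step 2: the columns in $K$ span $U^*$.} Let $a_i>0$ be the rescaling in the theorem, and let $H$ refer to the rescaled matrix. Put $G=(B\cup H)^c$, so that $|G^c|\le s/6$. By Lemma~\ref{lem:flat}(b) and \eqref{eq:half}, each $a_iM_i$ with $i\in G$ is a combination of the columns $a_jM_j$, $j\in G$, with coefficients of size at most $1/(2m)\le1/(m+1)$. So $w=a_G$ is feasible and $G\subseteq K$. By spread, $L_G^\top u=0$ implies $L^\top u=0$, so $L_G$ spans $U^*$.
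\end{proof}

\subsection{Arbitrary Noise: Theorem~\ref{thm:noise}}
A subspace that fits most inliers fits all of $L$.
\begin{lemma}\label{lem:valid}
Let $L$ be $(s,\kappa)$-spread, $G\cap B=\emptyset$ and $|G^c|\le s$. Then every subspace $U$ satisfies $\kappa\kn{\pp UL}\le\kn{\pp UM_G}+\kn N$.
\end{lemma}
The algorithms delete few inliers.
\begin{lemma}\label{lem:safe}
Suppose Assumption~\ref{as} holds, $m\le s/12$, $\norm N_2\le\lambda$ and $\kn N\le\nu$. Then at every step of Algorithms~\ref{alg:noise} and~\ref{alg:time}, the set $G=K\setminus B$ satisfies $|G^c|\le s/2$.
\end{lemma}
The outliers that survive are close to $U^*$. This is the noisy form of Step 1.
\begin{lemma}\label{lem:split}
In the setting of Theorem~\ref{thm:noise}, the final set $K$ satisfies $\pp{U^*}M_K=E^*+S^*$, where $\kn{E^*}\le3\nu$, $\norm{S^*}_F\le4\rho\lambda\sqrt m$, and $S^*$ has at most $m$ nonzero columns.
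\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
By Fact~\ref{f:norm} and Lemma~\ref{lem:split},
\[
\kn{\pp UM_K}\le\kn{\pp{U^*}M_K}\le3\nu+4\rho\lambda\sqrt m .
\]
Lemma~\ref{lem:safe} lets us apply Lemma~\ref{lem:valid} with $G=K\setminus B$. This gives $\kn{\pp UL}\le\Delta$.

Now suppose $\sigma_r(L)\ge2\Delta$, and write $\Phi_A=U_\perp^\top-AU^\top$. We first bound the optimum of line 7. We have $\norm{U_\perp^\top U^*}_2\le\Delta/\sigma_r(L)\le1/2$, so the least singular value of $U^\top U^*$ is at least $\sqrt3/2$. Therefore $A^*=U_\perp^\top U^*(U^\top U^*)^{-1}$ has norm at most $1/\sqrt3$, and
\[
\Phi_{A^*}U^*=0,\qquad\norm{\Phi_{A^*}}_2\le2/\sqrt3 .
\]
So $(A^*,\Phi_{A^*}E^*,\Phi_{A^*}S^*)$ is feasible. By Cauchy--Schwarz and \eqref{eq:half},
\[
\sqrt{2/s}\sum_i\norm{S^*_i}\le4\lambda m\rho\sqrt{2/s}\le2\lambda .
\]
The optimum is thus at most $\frac2{\sqrt3}(3\nu+2\lambda)\le6\nu$.

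Let $(A,E,S)$ be optimal and put $\omega=\sum_i\norm{S_i}$. Obtain $G'$ from $G$ by removing the indices of the $\lfloor s/2\rfloor$ longest columns of $S$. Then $|G'^c|\le s$. Each column of $S_{G'}$ has length at most $2\omega/s$, so $\norm{S_{G'}}_F\le\sqrt{2/s}\,\omega$ and $\kn{\Phi_AM_{G'}}\le6\nu$. The kernel of $\Phi_A$ is $\widetilde U$, and $\Phi_A\Phi_A^\top=I+AA^\top\succeq I$. Hence $\Phi_A^\top\Phi_A\succeq\pp{\widetilde U}$, which gives $\kn{\pp{\widetilde U}M_{G'}}\le6\nu$. Lemma~\ref{lem:valid} with $G'$ completes the proof.
\end{proof}

\subsection{More Outliers: Theorems~\ref{thm:time} and~\ref{thm:hard}}
For Theorem~\ref{thm:time}, we approximate any linear combination of outliers by sampling $t$ of them. The sampling error falls as $1/\sqrt t$, so a test passed by all $t$-tuples controls the whole combination. See Appendix~\ref{app:time}.

For Theorem~\ref{thm:hard}, a sample from $\mathbb P_{q,\alpha}$ is already an OR-PCA instance with spread inliers. Repeating its columns and adding independent blocks gives the other parameter values. See Appendix~\ref{app:hard}.

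\section{Conclusions and Future Works}\label{sec:conc}
The fraction $1/r$ marks the limit of what incoherence can guarantee. On inputs where a constant fraction of outliers can be tolerated stably, polynomial time reaches $1/\sqrt r$, and under Hypothesis~\ref{hyp} this exponent is the best possible.

Three questions remain. First, our lower bound is conditional on an average-case hypothesis, and it would be good to base it on a worst-case one. Second, when $L$ has singular values near the noise level, our operator norm error exceeds that of exhaustive search by a factor of order $\sqrt{1+m\tau}$, which can reach $r^{1/4}$. We do not know whether polynomial-time algorithms must lose this factor. Third, Corollary~\ref{cor:sample} is fast for large $n$ but solves semidefinite programs of size $\mathrm{poly}(r)$. An $\widetilde O(ndr)$ algorithm for all $n$ would match the speed of TORP.

\appendix
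\section{Supplementary Results and Preliminaries}
\begin{fact}[\cite{Bha}]\label{f:norm}
$\kn\cdot$ is a norm with $\norm A_2\le\kn A\le\norm A_F$ and $\kn{XAY}\le\norm X_2\kn A\norm Y_2$. Among subspaces $U$ of dimension at most $r$, the span of the top $r$ left singular vectors of $A$ minimizes $\kn{\pp UA}$.
\end{fact}
By \eqref{eq:kyfan}, matrices $A,A'$ with disjoint column supports also satisfy $\kn{A+A'}^2\le\kn A^2+\kn{A'}^2$.

\begin{fact}[\cite{Sion}]\label{f:minimax}
If $g(x,y)$ is continuous, convex in $x$ and concave in $y$ on a product of compact convex sets, then $\min_x\max_yg=\max_y\min_xg$.
\end{fact}

\begin{fact}[\cite{DS}]\label{f:gauss}
For $n\ge q$ and $a\ge0$, the singular values of a $q\times n$ standard Gaussian matrix all lie within $\sqrt q+a$ of $\sqrt n$, except with probability $2e^{-a^2/2}$.
\end{fact}

\begin{fact}[\cite{Tro,LT}]\label{f:sample}
Let $\mathcal V\subseteq\R^n$ be a subspace of dimension at most $r$ whose leverages are at most $\tau$. Let $J$ contain each index independently with probability $p$, and let $x$ range over the unit vectors of $\mathcal V$.
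\begin{enumerate}
\item[(a)] (Matrix Chernoff.) Except with probability $2re^{-p/(8\tau)}$, all $x$ satisfy $p/2\le\norm{x_J}^2\le2p$.
\item[(b)] (Symmetrization and contraction.) If $\psi$ is $\Lambda$-Lipschitz, $\psi(0)=0$, and $\varepsilon_i$ are independent random signs, then
\[
\E\sup_x\Big|\sum_{i\in J}\psi(x_i)-p\sum_i\psi(x_i)\Big|\le4\Lambda\,\E\sup_x\Big|\sum_{i\in J}\varepsilon_ix_i\Big|\le4\Lambda\sqrt{pr}.
\]
\end{enumerate}
\end{fact}

\begin{proof}[Proof of Proposition~\ref{prop:it}]
(a) Minimize $\kn{\pp UM_K}$ over $r$-dimensional $U$ and sets $K$ with $|K^c|\le m$. The choice $K=B^c$, $U\supseteq U^*$ shows that the minimum is at most $\kn N$. Apply Lemma~\ref{lem:valid} with $G=K\setminus B$.

(b) Take a unit vector $x$ in the row space and a set $S$ with $|S|\le m$ and $\norm{x_{S^c}}<\kappa$. Extend $x$ to an orthonormal basis $x,v_2,\dots,v_r$ of the row space. Put $M=\sum_{j=2}^re_jv_j^\top$ and $L^{(a)}=M+e_ax^\top$ for $a\in\{1,r+1\}$. For both values of $a$,
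\[
M=L^{(a)}-e_ax_{S^c}^\top-e_ax_S^\top
\]
is an instance with at most $m$ outliers and noise of Frobenius norm less than $\kappa$. Any $r$-dimensional $U$ is orthogonal to some unit vector $u$ in the span of $e_1,\dots,e_{r+1}$. Since $\norm{u^\top L^{(1)}}^2+\norm{u^\top L^{(r+1)}}^2\ge1$, the error of $U$ is at least $1/\sqrt2$ on one of the two instances.
\end{proof}

\section{Proof of Technical Lemmas}\label{app:lemmas}
\subsection{Proof of Lemma~\ref{lem:flat}}
(a) Let $x=L^\top u$, which we may assume is nonzero. Obtain $x'$ from $x_G$ by setting its $\lfloor s/2\rfloor$ entries of largest magnitude to zero. By spread, $\norm{x'}\ge\kappa\norm x$. It suffices to find $y\in\F_G$ with $x^\top y\ge\norm{x'}$.

If $\norm{x'}_\infty\le\sqrt{2/s}\,\norm{x'}$, take $y=x'/\norm{x'}$. Otherwise $x_G$ has at least $j=\lfloor s/2\rfloor+1$ entries of magnitude above $\sqrt{2/s}\,\norm{x'}$. Take $y_i=\sign(x_i)/\sqrt j$ on $j$ of them and $y_i=0$ elsewhere. Since $j>s/2$, this $y$ lies in $\F_G$ and has $x^\top y\ge\norm{x'}$.

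(b) Let $\tau_i\le\tau$. For every $u$, the definition of leverage and part (a) give
\[
u^\top L_i\le\sqrt\tau\,\norm{L^\top u}\le\max_{y\in\F_G}u^\top(\rho Ly).
\]
So no hyperplane separates $L_i$ from the compact convex set $\rho L\F_G$, and $L_i$ belongs to it. \qed

\subsection{Proof of Lemma~\ref{lem:valid}}
Spread gives $L_GL_G^\top\succeq\kappa^2LL^\top$. By \eqref{eq:kyfan}, $\kappa\kn{\pp UL}\le\kn{\pp UL_G}$. Now use $L_G=M_G-N_G$. \qed

\subsection{Proof of Lemma~\ref{lem:safe}}
Let $X=B\cup H$, so that $|X|\le s/6$. Say that a call to \textsc{Charge} is \emph{safe} if at least half of $\sum_{i\in K}f_i$ comes from $X$.

Suppose all calls so far were safe. Every penalty is below $2$, because it grows by at most $1$ per call and stops growing once it reaches $1$. Hence
\[
\sum_{i\notin X}\pi_i\le\sum_{i\in X}\pi_i\le2|X| .
\]
So at most $2|X|$ columns outside $X$ have been deleted, and $|G^c|\le3|X|\le s/2$. It remains to show that the next call is safe.

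\emph{A call from Algorithm~\ref{alg:noise}.} Let $i\in K\setminus X$. By Lemma~\ref{lem:flat}(b), $L_i=\rho Ly=\rho(My-Ny)$ for some $y\in\F_G$. As $\norm{Ny}\le\lambda$, we have $L_i\in Z_K$, and so $f_i(\Gamma)\le N_i^\top\Gamma N_i$. These scores sum to at most $\nu^2$, while the total exceeds $2\nu^2$.

\emph{A call from line 5 of Algorithm~\ref{alg:time}.} By Lemma~\ref{lem:flat}(a),
\[
\varphi_K(u)\ge\max_{y\in\F_G}u^\top(L+N)y+\lambda\norm u\ge\kappa\norm{L^\top u}.
\]
Also $\varphi_K(u)\ge\lambda\norm u$. Hence $\norm{M_G^\top u_z}\le\norm{L^\top u_z}+\lambda\norm{u_z}\le2/\kappa$. The scores outside $X$ sum to at most $4/\kappa^2$, while the total exceeds $9/\kappa^2$. \qed

\subsection{Proof of Lemma~\ref{lem:split}}
Write $P=\pp{U^*}$, $G=K\setminus B$ and $T=K\cap B$. Let $\widehat M$ minimize \eqref{eq:saddle} at termination and put $R=M_K-\widehat M$, so that $\kn R\le\sqrt2\nu$. For $i\in T$, the definition of $Z_K$ gives
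\[
M_i=M_KY_i+W_i+R_i,\qquad\norm{Y_i}\le\rho,\quad\norm{Y_i}_\infty\le\rho\sqrt{2/s},\quad\norm{W_i}\le\rho\lambda .
\]
Collect these vectors into $Y\in\R^{n\times n}$ and $W\in\R^{d\times n}$, with zero columns outside $T$. Let $Y'$ be $Y$ with its rows outside $T$ set to zero. Since $PM_G=PN_G$,
\[
PM_T(I-Y')=P(N_GY+W)+PR_T .
\]
The matrix $Y'$ has at most $m^2$ nonzero entries, so \eqref{eq:half} gives $\norm{Y'}_2\le m\rho\sqrt{2/s}\le1/2$. Therefore $\Psi=(I-Y')^{-1}$ exists and has norm at most $2$. It agrees with the identity outside the $T\times T$ block. Define
\[
E^*=PN_G+PR_T\Psi,\qquad S^*=P(N_GY+W)\Psi .
\]
Then $PM_K=E^*+S^*$. The two terms of $E^*$ are supported on $G$ and $T$ respectively, so $\kn{E^*}^2\le\nu^2+8\nu^2$. The matrix $S^*$ is supported on $T$, and
\[
\norm{S^*}_F\le2\big(\norm N_2\norm Y_F+\norm W_F\big)\le4\rho\lambda\sqrt m .
\]
This proves the lemma. \qed

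\section{More Outliers: Proof of Theorem~\ref{thm:time}}\label{app:time}
Consider the final $K$ and $\widehat M$. Put $R=M_K-\widehat M$, $G=K\setminus B$, $T=K\cap B$ and $\varphi=\varphi_K$. Then $\norm R_2\le\sqrt2\lambda$.

Let $\Sigma=M_KM_K^\top+\lambda^2I$ and $\norm z_*^2=z^\top\Sigma^{-1}z$. The matrix $\Sigma^{-1/2}[M_K\ \ \lambda I]$ has orthonormal rows, so $\norm{M_Ka+\lambda v}_*^2\le\norm a^2+\norm v^2$ for all $a,v$. Using $\widehat M_i\in Z_K$ and $\widehat M=M_K-R$, we get
\begin{equation}\label{eq:star}
\norm{\widehat M_i}_*^2\le2\rho^2,\qquad\norm{\widehat Ma}_*^2\le3\norm a^2 .
\end{equation}
At termination, each $z$ in line 4 has $u_z^\top\Sigma u_z\le9/\kappa^2+1\le10/\kappa^2$. By the optimality of $u_z$ and Cauchy--Schwarz, every $u$ satisfies
\begin{equation}\label{eq:tuple}
u^\top z\le\varphi(u)\,u_z^\top z\le\frac{\sqrt{10}}\kappa\,\varphi(u)\norm z_* .
\end{equation}
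The outer inequality extends to positive multiples of $z$.

Fix a unit vector $u\perp U^*$ and let $x=\widehat M_T^\top u$. We claim that
\begin{equation}\label{eq:beta}
\norm x\le\beta\,\varphi(u),\qquad\text{where }\beta=\frac{\sqrt{10}}\kappa\sqrt{3+\frac{2m\rho^2}t}.
\end{equation}
We may assume $x\ne0$. Draw $i_1,\dots,i_t$ independently with probabilities $|x_i|/\norm x_1$, and put
\[
z=\frac{\norm x_1}t\sum_{j=1}^t\sign(x_{i_j})\widehat M_{i_j}.
\]
Then $\E z=\widehat Mx$, so $\E\,u^\top z=\norm x^2$. By independence, \eqref{eq:star} and $\norm x_1^2\le m\norm x^2$,
\[
\E\norm z_*^2\le\norm{\widehat Mx}_*^2+\frac{2\rho^2\norm x_1^2}t\le\Big(3+\frac{2m\rho^2}t\Big)\norm x^2 .
\]
Taking expectations in \eqref{eq:tuple} proves \eqref{eq:beta}.

Next, $M_K^\top u=x+e$ with $e=N_G^\top u+R_T^\top u$. The two parts of $e$ have disjoint supports, so $\norm e\le\sqrt3\lambda$. For $y\in\F_K$ we have $x^\top y\le\sqrt{2/s}\,\norm x_1$. Hence
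\[
\varphi(u)\le\sqrt{2m/s}\,\norm x+(1+\sqrt3)\lambda\le\beta\sqrt{2m/s}\,\varphi(u)+(1+\sqrt3)\lambda .
\]
The assumed bound on $m$ gives
\[
\frac{2m\beta^2}s=\frac{60m}{\kappa^2s}+\frac{40m^2\tau}{\kappa^4st}\le\frac18+\frac18 .
\]
So $\varphi(u)\le2(1+\sqrt3)\lambda\le5.47\lambda$, and $\norm{M_K^\top u}\le(5.47\beta+\sqrt3)\lambda$.

This holds for all unit $u\perp U^*$, so it bounds $\norm{\pp{U^*}M_K}_2$. By Fact~\ref{f:norm} it also bounds $\norm{\pp UM_K}_2$. Lemmas~\ref{lem:valid} and~\ref{lem:safe} now give
\[
\kappa\norm{\pp UL}_2\le(5.47\beta+\sqrt3+1)\lambda\le\frac{33\lambda}\kappa\sqrt{1+\frac{m\rho^2}t},
\]
which is the bound in the theorem. \qed

\section{Lower Bounds}\label{app:hard}
\subsection{Proof of Theorem~\ref{thm:hard}}
We first check that a $q\times100q$ standard Gaussian matrix is $(q,1/3)$-spread with probability $1-e^{-\Omega(q)}$. By Fact~\ref{f:gauss} with $a=\sqrt q$, its norm is at most $12\sqrt q$. There are at most $(100e)^q\le e^{6q}$ ways to delete $q$ columns. By Fact~\ref{f:gauss} with $a=4\sqrt q$ and a union bound, each leaves a least singular value of at least $(\sqrt{99}-5)\sqrt q\ge4\sqrt q$.

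Take a sample from $\mathbb P_{q,\alpha}$ with $\alpha=q^{-1/2+\epsilon/2}$, viewed as a $(q+1)\times100q$ matrix. Form a block diagonal matrix from it and $b-1$ fresh $q\times100q$ Gaussian matrices, and repeat every column $\ell$ times. Call the result $M$. Then $M=L+C$, where $C$ collects the terms $z_iu$. The first block of $L$ is a $q\times100q$ Gaussian matrix written in a basis of $u^\perp$, so $L$ has rank $qb=r$. With probability $1-o(1)$ the following all hold.
\begin{itemize}
\item $L$ is $(q\ell,1/3)$-spread. Indeed, within one block the entries of a vector in the row space come in groups of $\ell$ equal values. Deleting $q\ell$ entries removes no more mass than deleting the $q$ largest groups, so each block keeps at least $1/9$ of its squared norm.
\item Every leverage is at most $1/\ell$, because each column occurs $\ell$ times.
\item By Chebyshev's inequality, $C$ has at most $200\alpha q\ell$ nonzero columns. For large $q$ this is at most $q^{1/2+\epsilon}\ell=(s\tau)^\epsilon\sqrt{s/\tau}$.
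\end{itemize}
Suppose an algorithm as in the theorem exists. Run it $q$ times on $M$ and take the majority answer, which is $U^*$ with probability $1-o(1)$. The unit normal of $U^*$ is $\pm(u,0)$. This contradicts Hypothesis~\ref{hyp}. \qed

\subsection{Proof of Proposition~\ref{prop:ld}}
Let $n=100q$, let $h_j$ be the orthonormal Hermite polynomials, and put $\gamma_j=\E h_j(z_1)$. For $z\sim\mathcal N(0,v)$ with $v\ge0$,
\[
\E h_{2j}(z)=\frac{\sqrt{(2j)!}}{2^jj!}(v-1)^j,
\]
and the first factor is at most $1$. Hence the odd coefficients and $\gamma_2$ vanish, and $|\gamma_{2j}|\le1+\alpha^{1-j}\le2\alpha^{1-j}$ for $j\ge2$.

Expanding $f$ in a Hermite basis adapted to $u$ shows that $\E_{\mathbb P}[f\mid u]=\E_{\mathbb Q}[f\Lambda_u]$, where
\[
\Lambda_u=\sum_{a\in\mathbb N^n,\ 1\le|a|\le D}\ \prod_i\gamma_{a_i}h_{a_i}(u^\top x_i).
\]
For unit vectors $u,u'$ we have $\E_{\mathbb Q}h_j(u^\top x_i)h_{j'}(u'^\top x_i)=\delta_{jj'}(u^\top u')^j$. So by Cauchy--Schwarz, with $u'$ an independent copy of $u$,
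\[
(\E_{\mathbb P}f)^2\le\E_{\mathbb Q}(\E_u\Lambda_u)^2=\sum_{1\le|a|\le D}\E(u^\top u')^{|a|}\prod_i\gamma_{a_i}^2 .
\]
A nonzero term has $|a|=2J$ and $p\le J/2$ nonzero entries, all even. There are at most $(en/p)^p\binom{J-1}{p-1}$ such vectors $a$, and each has $\prod_i\gamma_{a_i}^2\le4^p\alpha^{2p-2J}$. Also $\E(u^\top u')^{2J}\le(2J/q)^J$. The function $p\mapsto(4en\alpha^2/p)^p$ increases for $p\le4n\alpha^2$, which covers $p\le J/2$ when $q$ is large. Summing the binomial coefficients over $p$ gives
\[
(\E_{\mathbb P}f)^2\le\sum_{2\le J\le D/2}\Big(\frac{4J}{q\alpha^2}\Big)^J\Big(\frac{8en\alpha^2}J\Big)^{J/2}=\sum_{2\le J\le D/2}\Big(\frac{12800\,eJ}{\alpha^2q}\Big)^{J/2}.
\]
Since $D=o(\alpha^2q)$, the last sum is $o(1)$. \qed

\section{Subsampling: Proof of Corollary~\ref{cor:sample}}
\subsection{Algorithm}
Let $p=c_1(\tau\log(2r)+r/(\kappa^2s))$ for a large absolute constant $c_1$. If $p<1$, let $J$ contain each column independently with probability $p$. Otherwise set $p=1$ and $J=[n]$. Compute an orthonormal $Q$ with $\max\{r,\operatorname{rank}M_J\}$ columns whose span contains $\col(M_J)$. Run Algorithm~\ref{alg:noise} on the sampled columns of $Q^\top M$ with
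\[
k=r,\qquad s'=ps/4,\qquad\rho'=\frac3\kappa\sqrt{2\tau/p},\qquad\lambda'=\nu'=\sqrt{40p}\,\nu .
\]
Return $U=QU'$, where $U'$ is its unrefined output.

\subsection{Analysis}
Let $\psi(a)=\min(a^2,\kappa^2/s)$, which is $2\kappa/\sqrt s$-Lipschitz. Every unit vector $x$ in the row space of $L$ has $\sum_i\psi(x_i)\ge\kappa^2$. This is immediate if more than $s$ entries have $x_i^2>\kappa^2/s$, and otherwise it follows from spread by deleting those entries.

By Fact~\ref{f:sample} and Markov's inequality, for large $c_1$ the following hold together with probability at least $0.9$. First, $|J|\le40pn$, $|J\cap B|\le40pm$ and $\norm{N_J}_F\le\nu'$. Second, all unit vectors $x$ in the row space satisfy
\[
p/2\le\norm{x_J}^2\le2p,\qquad\sum_{i\in J}\psi(x_i)\ge p\kappa^2/2 .
\]
Deleting $s'$ indices lowers the last sum by at most $p\kappa^2/4$. So $L_J$ is $(s',\kappa/3)$-spread, and its leverages are at most $2\tau/p$. The same holds for $Q^\top L_J$, whose row space is contained in that of $L_J$. For small $c$, condition \eqref{eq:m} holds for these parameters and $40pm$ outliers. Theorem~\ref{thm:noise} then gives
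\[
\norm{\pp{U'}Q^\top L_J}_F=O\big(\kappa^{-1}(1+\sqrt{m\tau}/\kappa)\,\nu'\big).
\]
Since $\pp QM_J=0$, Lemma~\ref{lem:valid} applied to the sample gives $\norm{\pp QL_J}_F\le3\nu'/\kappa$. The sum of these two quantities bounds $\norm{\pp UL_J}_F$. Finally, $L_JL_J^\top\succeq(p/2)LL^\top$ gives $\norm{\pp UL}_F\le\sqrt{2/p}\,\norm{\pp UL_J}_F$, which is the claimed error.

With $n'=\lceil40pn\rceil$, computing $Q$, $Q^\top M_J$ and $QU'$ costs $O(dn'^2)$. Everything else acts on matrices with at most $n'$ rows and columns. \qed

\end{document}
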